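\documentclass[aps,pre,twocolumn]{revtex4-2}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\ue}{\text{e}}
\newcommand{\ui}{\text{i}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Kinf}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Spectral form factor moments of phase-coupled random unitaries:\\
An elementary proof of the large-dimension limit at fixed time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Interactions between chaotic quantum systems turn the product of their spectral form factors into the linear ramp of a single random matrix.
A minimal model for this crossover consists of $L$ independent Haar-random unitaries of dimension $N$, coupled by independent, identically distributed diagonal phases.
Fritzsch and Kieler obtained its spectral form factor, and for $L=2$ all moments, as $N\to\infty$ at fixed time.
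We give a short, self-contained proof of these results.
One application of unitarity replaces the Weingarten calculus, and a binomial expansion replaces the enumeration of permutations by their fixed points.
The argument treats all moments and all $L$ at once.
It yields an explicit formula whose error, at fixed time, moment order and $L$, is $O(1/N)$ uniformly in the coupling.
It also applies when each subsystem is a Fourier matrix with uniformly permuted columns and independent uniform column phases.
\end{abstract}

\maketitle

\section{Introduction}

The levels of a chaotic quantum system are expected to be correlated like the eigenvalues of a random matrix \cite{BGS,Haake}.
In the spectral form factor these correlations appear as a linear ramp, which semiclassical theory attributes to periodic orbits paired with their own time translates \cite{Berry}.
A composite system admits more pairings, since each of its parts can be translated separately until the interaction forces them to move together.
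Analytical results on the emergence of the ramp in such systems are available for kicked spin chains \cite{KLP,BKP} and for random circuits with large local dimension \cite{CDCa,CDCb,CDCc}; see Ref.~\cite{Chalker} for an introduction.
Related models have been studied by field theory \cite{AMM} and by periodic orbit theory \cite{KFB}.

A particularly simple model is the random matrix transition ensemble (RMTE) \cite{STLKB}.
In its extended version, $L$ independent Haar-random unitaries of dimension $N$ are coupled by independent, identically distributed (i.i.d.) diagonal phases.
Fritzsch and Kieler \cite{FK} showed that, as $N\to\infty$ at fixed time $t$, its spectral form factor is a convex combination of $t^L$ and $t$.
For $L=2$ they also computed all moments, while for larger $L$ they reduced the moments to a counting problem.
Their derivation builds on Refs.~\cite{CDCb,CDCc}.
It imports the Weingarten integration formula and the asymptotics of Weingarten functions \cite{Weingarten,Collins,CS}.
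It then identifies the permutations that contribute at leading order with a semidirect product, and enumerates this group by fixed points using partial derangements.

Here we prove the same results without these tools.
The average over a subsystem is read off from $UU^\dagger=1$, and a single estimate controls all error terms.
The sum over the surviving pairs of paths is then evaluated by multiplying out a product of $m$ binomials, where $m$ is the order of the moment.
No separate treatment of $m>1$ or $L>2$ is needed.
In particular, we obtain the moments for $L>2$ as well, with an error $O(1/N)$ at fixed $t$, $m$ and $L$.

Several ingredients come from earlier work.
The expansion in pairs of paths, and the weight which the coupling assigns to a pair, are those of Refs.~\cite{CDCb,CDCc,FK}.
Our treatment of a subsystem is closest to that of Petz and R\'effy \cite{PR}.
They rederived the Gaussian limit of the traces of one Haar unitary \cite{DS} from invariance, a moment bound and unitarity, using separate arguments for diagonal and off-diagonal terms.
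We merge these two arguments into one identity and put the outcome in a form that survives tensor products and the coupling.
Computing Haar averages from unitarity goes back to Refs.~\cite{Weingarten,Samuel}, see also Ref.~\cite{CM}.
Our binomial expansion is the device used by Fortuin and Kasteleyn for the Potts model \cite{FKa}.

We define the ensemble in Sec.~\ref{sec:model} and recall the formulas to be proved in Sec.~\ref{sec:sff}.
Section~\ref{sec:single} contains the average over one subsystem.
From it we obtain the spectral form factor in Sec.~\ref{sec:exact} and its moments in Sec.~\ref{sec:moments}.
Section~\ref{sec:beyond} treats other subsystem ensembles, and we conclude in Sec.~\ref{sec:conclusions}.

\section{Random Matrix Model}
\label{sec:model}

We consider $L$ subsystems with Hilbert space $\mathbb{C}^N$ each, and label the product basis by $I=(i_1,\ldots,i_L)\in\{1,\ldots,N\}^L$.
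The Floquet operator of the RMTE is \cite{STLKB,FK}
\begin{align}
\U=\U_{\text{c}}\,(U_1\otimes\cdots\otimes U_L),
\qquad
\U_{\text{c}}|I\rangle=\ue^{\ui\epsilon\xi_I}|I\rangle .
\label{eq:model}
\end{align}
The $U_\ell$ are drawn independently from the circular unitary ensemble CUE($N$), i.e., from the Haar measure on $\text{U}(N)$.
The real random variables $\xi_I$ are i.i.d.\ and independent of the $U_\ell$, and $\epsilon\in\mathbb{R}$ is the coupling strength.
The distribution of the $\xi_I$ is arbitrary.
At time $t$ it enters our formulas only through
\begin{align}
q=|\chi(\epsilon)|^{2t},
\qquad
\chi(\epsilon)=\big\langle\ue^{\ui\epsilon\xi_I}\big\rangle .
\end{align}
Brackets denote ensemble averages, and $q^0=1$ also for $q=0$.

\section{Spectral Form Factor and Its Moments}
\label{sec:sff}

For integers $t,m\geq1$ the $m$-th moment of the spectral form factor is
\begin{align}
K_m(t)=\big\langle|\tr\U^t|^{2m}\big\rangle ,
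\end{align}
and $K(t)=K_1(t)$ is the spectral form factor itself.
The exact results of Ref.~\cite{FK} concern the limit $N\to\infty$ with all other parameters fixed.
For every $L$ they state that
\begin{align}
K(t)\to q\,t^L+(1-q)\,t .
\label{eq:target1}
\end{align}
For $L=2$ and every $m$ they state that
\begin{align}
K_m(t)&\to m!\,t^m\sum_{k=0}^mA_k(t)\,q^{m-k},
\label{eq:target2}\\
A_k(t)&=\sum_{l=k}^m\binom{m}{l}\binom{l}{k}d_{m-l}\,t^{m-l}(t-1)^{l-k},
\label{eq:target3}
\end{align}
where $d_j$ is the number of permutations of $j$ objects without fixed points and $d_0=1$.
Equation~\eqref{eq:target2} is also given there for general $L$, with coefficients that are left unevaluated.

We prove all of these statements below.
Reference~\cite{FK} further applies the formulas at finite $N$ and, with numerical support, extrapolates them beyond $t=N$.
We make no claim about that extrapolation, or about times growing as a power of $N$.

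\section{Average over a Single Subsystem}
\label{sec:single}

In this section we consider one matrix $U$ from CUE($N$).
We set $n=mt$ and assume $N\geq n$.
Besides unitarity we use two properties of $U$.
First, its distribution is unchanged when its columns are permuted or multiplied by phases.
Second, its entries satisfy
\begin{align}
\big\langle|U_{ba}|^{2n}\big\rangle\leq n!\,N^{-n}.
\label{eq:flat}
\end{align}
Indeed, a column is distributed as $z/\|z\|$ for a standard complex Gaussian vector $z$, whose length is independent of its direction.
Thus $n!=\langle|z_b|^{2n}\rangle=\langle\|z\|^{2n}\rangle\langle|U_{ba}|^{2n}\rangle$, and $\langle\|z\|^{2n}\rangle\geq N^n$ by Jensen's inequality.

By H\"older's inequality, the average of any product of $2n$ entries of $U$ or their complex conjugates has modulus at most $n!N^{-n}$.
Call a tuple in $\{1,\ldots,N\}^n$ \emph{distinct} if no entry is repeated.
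There are $M=N!/(N-n)!$ distinct tuples and at most $\binom n2N^{n-1}$ others.
Hence, given one such average for each non-distinct tuple, their moduli add up to at most
\begin{align}
\Delta=\binom n2\frac{n!}{N}.
\label{eq:Delta}
\end{align}
This is the only estimate we need.

Now multiply $n$ matrix elements of $UU^\dagger=1$ and take the average.
For arbitrary row indices $b_s$ and $c_s$ this gives
\begin{align}
\prod_{s=1}^n\delta_{b_sc_s}
=\sum_{a_1,\ldots,a_n}\Big\langle\prod_{s=1}^nU_{b_sa_s}U^*_{c_sa_s}\Big\rangle .
\end{align}
The $M$ distinct tuples contribute equally, because columns may be permuted.
The others contribute at most $\Delta$ in total.
For every distinct tuple $(a_1,\ldots,a_n)$ we therefore have
\begin{align}
\bigg|\Big\langle\prod_{s=1}^nU_{b_sa_s}U^*_{c_sa_s}\Big\rangle
-\frac1M\prod_{s=1}^n\delta_{b_sc_s}\bigg|\leq\frac{\Delta}{M}.
\label{eq:unitarity}
\end{align}

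We apply this to the terms of $(\tr U^t)^m$.
A \emph{path} $x=(x_s)$ is a tuple of $n$ indices, arranged in $m$ \emph{loops} of length $t$.
Its positions are $s=(\alpha,\tau)\in\{1,\ldots,m\}\times\mathbb{Z}_t$, and we write $s+1=(\alpha,\tau+1)$.
Then
\begin{align}
(\tr U^t)^m=\sum_xu(x),
\qquad
u(x)=\prod_sU_{x_{s+1}x_s}.
\end{align}
A \emph{partner} of a distinct path $x$ is a path made of the same loops, listed in any order and with any starting points.
Each distinct path has $g=m!\,t^m$ partners.
We compare $w(x,y)=\langle u(x)u(y)^*\rangle$ with its diagonal approximation
\begin{align}
w_0(x,y)=
\begin{cases}
1/M, & x\text{ distinct, }y\text{ a partner of }x,\\
0, & \text{otherwise.}
\end{cases}
\end{align}

Multiplying column $a$ by a phase shows that $w(x,y)=0$ unless $a$ occurs equally often in $x$ and $y$.
So both $w$ and $w_0$ vanish unless $y_s=x_{\pi(s)}$ for one of the $n!$ permutations $\pi$ of the positions.
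Fix $\pi$ and sum $|w-w_0|$ over $x$.
The non-distinct $x$ contribute at most $\Delta$.
If $x$ is distinct, each of its indices $a$ has one successor $b(a)$ in $x$ and one successor $c(a)$ in $y$, so that
\begin{align}
u(x)u(y)^*=\prod_{a\in x}U_{b(a)a}U^*_{c(a)a}.
\end{align}
The loops of $x$ are the cycles of the map $b$, and those of $y$ are the cycles of $c$.
Hence $b=c$ precisely when $y$ is a partner of $x$, and Eq.~\eqref{eq:unitarity} says that $|w-w_0|\leq\Delta/M$.
The $M$ distinct $x$ thus also contribute at most $\Delta$.
Summing over $\pi$ we arrive at
\begin{align}
\sum_{x,y}|w(x,y)-w_0(x,y)|\leq\eta,
\qquad
\eta=2\,n!\,\Delta .
\label{eq:diagonal}
\end{align}

\section{Exact Spectral Form Factor at Large Dimension}
\label{sec:exact}

We now couple the subsystems.
A path of the full system is a list $X=(x^1,\ldots,x^L)$ of subsystem paths.
At position $s$ it visits the basis state $X_s=(x^1_s,\ldots,x^L_s)$.
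Expanding the traces and using independence gives
\begin{align}
K_m(t)&=\sum_{X,Y}\Phi(X,Y)\prod_{\ell=1}^Lw(x^\ell,y^\ell),
\label{eq:pathsum}\\
\Phi(X,Y)&=\Big\langle\prod_s\ue^{\ui\epsilon(\xi_{X_s}-\xi_{Y_s})}\Big\rangle .
\end{align}
Let $\Kinf_m(t)$ be the sum~\eqref{eq:pathsum} with $w_0$ in place of $w$.
Insert $w=w_0+(w-w_0)$ into each factor of Eq.~\eqref{eq:pathsum}.
Since $|\Phi|\leq1$ and $\sum_{x,y}w_0(x,y)=g$, Eq.~\eqref{eq:diagonal} yields
\begin{align}
|K_m(t)-\Kinf_m(t)|\leq(g+\eta)^L-g^L .
\label{eq:error}
\end{align}

By definition, $\Kinf_m(t)$ is the mean of $\sum_Y\Phi(X,Y)$ over the $M^L$ paths $X$ for which every $x^\ell$ is distinct.
Here and below $Y$ runs over the $g^L$ paths in which every $y^\ell$ is a partner of $x^\ell$.
Neither $X$ nor $Y$ visits a state twice.
Moreover, $Y_s=X_{s'}$ implies $Y_{s+1}=X_{s'+1}$, because successors agree in every subsystem.
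A loop of $Y$ therefore either shares no state with $X$, or coincides with a loop of $X$ up to its starting point.
In the latter case we call it \emph{synchronized}.

If $k$ loops are synchronized, their phases cancel in $\Phi$.
What remains are $(m-k)t$ phases of each sign, all belonging to different states and hence independent.
This gives
\begin{align}
\Phi(X,Y)=q^{m-k}.
\label{eq:weight}
\end{align}

For $m=1$ a path $Y$ is a choice of one starting point in each subsystem.
Of these $t^L$ choices, the $t$ with equal starting points are synchronized.
Thus
\begin{align}
\Kinf_1(t)=t+(t^L-t)\,q,
\end{align}
which together with Eq.~\eqref{eq:error} proves Eq.~\eqref{eq:target1}.

\section{Higher Moments of the Spectral Form Factor}
\label{sec:moments}

For general $m$ it is awkward to count the $Y$ with \emph{exactly} $k$ synchronized loops.
It is easy, however, to count those in which \emph{prescribed} loops are synchronized and the others are unconstrained, and this is all we need.
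Let $\sigma_\alpha=1$ if loop $\alpha$ of $Y$ is synchronized and $\sigma_\alpha=0$ otherwise.
Then Eq.~\eqref{eq:weight} reads
\begin{align}
\Phi(X,Y)&=\prod_{\alpha=1}^m\big[q+(1-q)\sigma_\alpha\big]\nonumber\\
&=\sum_{R\subseteq\{1,\ldots,m\}}(1-q)^{|R|}q^{m-|R|}\prod_{\alpha\in R}\sigma_\alpha .
\label{eq:binomial}
\end{align}

Fix a set $R$ of $r$ loops.
To synchronize them we assign to them $r$ different loops of $X$ and a starting point on each, the same in all subsystems.
This can be done in $t^rm!/(m-r)!$ ways.
Each subsystem then orders and starts its other $m-r$ loops freely, in $(m-r)!\,t^{m-r}$ ways.
Hence
\begin{align}
\sum_Y\prod_{\alpha\in R}\sigma_\alpha
=\frac{m!\,t^r}{(m-r)!}\big[(m-r)!\,t^{m-r}\big]^L ,
\end{align}
independently of $X$.
As there are $\binom mr$ such sets $R$, we obtain
\begin{align}
\Kinf_m(t)=\sum_{r=0}^m&\binom mr^{2}r!\,\big[(1-q)t\big]^r\nonumber\\
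&\times\big[(m-r)!\big]^L\big(q\,t^L\big)^{m-r}.
\label{eq:result}
\end{align}

This completes the proof of the following statement.
\emph{For the ensemble~\eqref{eq:model} with any coupling, all integers $L,m,t\geq1$ and all $N\geq n=mt$, the moment $K_m(t)$ differs from the sum~\eqref{eq:result} by at most}
\begin{align}
\bigg[m!\,t^m+\frac{n(n-1)(n!)^2}{N}\bigg]^L-\big[m!\,t^m\big]^L .
\label{eq:bound}
\end{align}
At fixed $L$, $m$ and $t$ this is $O(1/N)$.
The bound involves neither $\epsilon$ nor the distribution of the phases, so both may depend on $N$.

Appendix~\ref{app:coefficients} rewrites Eq.~\eqref{eq:result} in the form of Eqs.~\eqref{eq:target2} and~\eqref{eq:target3}.
For $L=2$ the ratio $\Kinf_m(t)/g$ also agrees with the leading transfer matrix eigenvalue of the random phase chain, which Ref.~\cite{CDCc} expresses as an incomplete gamma function.
As an example for general $L$, the second moment is
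\begin{align}
\Kinf_2(t)={}&2t^2(1-q)^2+4t^{L+1}q(1-q)\nonumber\\
&+2^Lt^{2L}q^2 .
\end{align}

The sum~\eqref{eq:result} has a simple interpretation.
Let $Z_0,\ldots,Z_L$ be independent standard complex Gaussians and set
\begin{align}
T=\sqrt{q\,t^L}\;Z_1\cdots Z_L+\sqrt{(1-q)\,t}\;Z_0 .
\end{align}
Expanding $T^m$ and using $\langle Z_\ell^r(Z_\ell^*)^{r'}\rangle=r!\,\delta_{rr'}$ gives $\langle|T|^{2m}\rangle=\Kinf_m(t)$.
At the level of these moments, $\tr\U^t$ thus behaves like the damped trace of the uncoupled system plus an independent Gaussian.

\section{Beyond Haar-Random Subsystems}
\label{sec:beyond}

The Haar measure entered only through the two properties listed at the beginning of Sec.~\ref{sec:single}.
Equations~\eqref{eq:result} and~\eqref{eq:bound} therefore hold for i.i.d.\ unitaries $U_\ell$ from any ensemble that is invariant under column permutations and column phases and that satisfies Eq.~\eqref{eq:flat} for all entries.

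An example is $U=FP\Theta$, where $F$ is a fixed unitary with $|F_{ba}|=N^{-1/2}$ for all $a$ and $b$, such as the discrete Fourier transform.
Here $P$ is a uniformly random permutation matrix, and $\Theta$ is an independent diagonal matrix of i.i.d.\ uniform phases.
The distribution of $P\Theta$ has the required invariance, and $|U_{ba}|^{2n}=N^{-n}$ holds identically.
Random permutations combined with random signs are known to imitate Haar unitaries in other settings, namely in free probability \cite{AF} and in the construction of unitary designs \cite{MPSY}.
The latter work also relies on a restriction to distinct tuples.

\section{Conclusions}
\label{sec:conclusions}

We have derived the spectral form factor of the RMTE and all of its moments, for any number of subsystems, in the limit of large dimension at fixed time.
Unitarity and the invariance of the columns make the diagonal approximation exact up to the terms with repeated indices, which Eq.~\eqref{eq:Delta} controls.
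The coupling then gives each unsynchronized loop the weight $q$, and the expansion~\eqref{eq:binomial} sums these weights.
No integration formula for the unitary group is used.

We have not optimized the bound~\eqref{eq:bound}, which grows factorially with $mt$.
More importantly, a typical path repeats an index once $mt\gg\sqrt N$.
A proof for times comparable to the Heisenberg time $N$ of the subsystems would have to account for such paths, and lies outside the present argument.

\appendix

\section{Coefficients of the Fixed-Point Expansion}
\label{app:coefficients}

In this appendix we translate Eq.~\eqref{eq:result} into the notation of Ref.~\cite{FK}.
Dividing by $g=m!\,t^m$ gives
\begin{align}
\frac{\Kinf_m(t)}{g}=\sum_{r=0}^m\binom mr(1-q)^rq^{m-r}\,g_{m-r}^{L-1},
\label{eq:divided}
\end{align}
where $g_j=j!\,t^j$.
Expanding $(1-q)^r$ yields Eq.~\eqref{eq:target2} for every $L$, with
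\begin{align}
A_k(t)=\sum_{r=k}^m(-1)^{r-k}\binom rk\binom mr\,g_{m-r}^{L-1}.
\end{align}
By Eq.~\eqref{eq:weight}, $gA_k(t)$ is the number of $Y$ with exactly $k$ synchronized loops, which is the count left open in Ref.~\cite{FK} for $L>2$.
The properties noted there follow at once: $A_k$ is a polynomial of degree at most $m(L-1)$, $A_m=1$, and setting $q=1$ gives $\sum_kA_k=g^{L-1}$.

For $L=2$ it remains to check that the coefficients~\eqref{eq:target3} produce the same polynomial in $q$.
With these coefficients, two applications of the binomial theorem give
\begin{align}
&\sum_{k=0}^mA_k(t)\,q^{m-k}\nonumber\\
&=\sum_{l=0}^m\binom mld_{m-l}\,(tq)^{m-l}(1-q+tq)^l\nonumber\\
&=\sum_{r=0}^m\binom mr(1-q)^r(tq)^{m-r}\sum_{j=0}^{m-r}\binom{m-r}{j}d_j ,
\end{align}
where $j=m-l$.
The inner sum counts all permutations of $m-r$ objects according to the number $j$ of objects they move, so it equals $(m-r)!$.
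The result is Eq.~\eqref{eq:divided} at $L=2$, which proves Eqs.~\eqref{eq:target2} and~\eqref{eq:target3}.

\end{document}
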